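# Optimal Semi-parametric Dynamic Pricing for Every Feature Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual pricing with binary feedback, where the market value is a linear index of $d$ features plus noise with an unknown $m$-smooth c.d.f. ($m\ge2$). Fan, Guo and Yu obtained regret $\tilde O((Td)^{\frac{2m+1}{4m-1}})$ over a horizon $T$. Later work settled two extreme cases, namely worst-case features and features whose index has two-sided density bounds. We determine the minimax regret at every feature distribution, up to logarithmic factors when $d$ is fixed. For an explicit functional $\mathcal C_T$ of the law of the index, a single policy that does not know this law has regret $\tilde O(\mathcal C_T+\sqrt{dT})$. A policy that knows the law still incurs $\tilde\Omega(\mathcal C_T+\sqrt T)$.

If the index has a bounded density, as the assumptions of Fan, Guo and Yu imply, our bound is $\tilde O(T^{\frac{2m-1}{5m-5}}+\sqrt{dT})$. This improves the best known exponent $\frac{2m-1}{4m-3}$ for every $m>2$, and it equals $\tilde O(\sqrt{dT})$ for $m\ge3$. Both terms are optimal when $d\le T^{1/(4m-3)}$. The upper bounds extend to strongly mixing features.

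## 1 Introduction

A seller who prices products from their features must learn two things from the same sales: how the features shift the value, and how demand responds to price. Price experiments reveal both, but they lose revenue. Variation in the features reveals part of the demand curve at no cost. This paper determines how much experimentation that variation can replace.

We work in the model of Fan, Guo and Yu (2024), hereafter FGY. At time $t=1,\dots,T$, a product with features $x_t\in\mathbb R^d$ has market value
$$v_t=\theta_0^\top\tilde x_t+z_t,\qquad z_t\sim F,$$
where $\tilde x_t=(x_t^\top,1)^\top$ and both $\theta_0$ and $F$ are unknown. The seller posts a price and sees only whether the product sells. We call $u_t=\theta_0^\top\tilde x_t$ the *index*. When $F$ has smoothness $m$ and an increasing virtual value, the main theorem of FGY (their Theorem 4.1) bounds the regret by $\tilde O((Td)^{\frac{2m+1}{4m-1}})$. We replace this by a bound that depends on the law of the index, and we match it with a lower bound at each law.

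### 1.1 Related Literatures

**Dynamic pricing.** Javanmard and Nazerzadeh (2019) treat known or parametric noise. For unknown noise without shape constraints, the optimal exponent of $T$ is $2/3$ in the Lipschitz case (Tullii et al., 2024) and $\frac{m+1}{2m+1}$ in the $m$-smooth case (Gong et al., 2026). When the revenue has a quadratic peak, Wang and Chen (2025) obtain the optimal exponent $3/5$ for $m=2$, and Han et al. (2026) obtain $\frac{m+1}{2m+1}$ for general $m$.

Two papers are closest to ours.

- Y. Fan et al. (2026) prove the bound $\tilde O(T^{\frac{2m-1}{4m-3}}+\sqrt{dT})$ for arbitrary exogenous features. Their quadratic growth condition is somewhat weaker than the shape condition of FGY. Their matching lower bound uses particular finitely supported features.
- Chai et al. (2026) prove the bound $\tilde O(T^{\frac3{2m+1}}+\sqrt{dT})$ under feature diversity, with a matching lower bound in $T$. They require the density of the estimated index to be bounded above *and below* by a power of the distance to the ends of its range. They also require a Lipschitz conditional mean of the estimation error given that index.

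Neither paper determines the regret between these two cases. For an index that merely has a bounded density, the best exponent we know of in earlier work is $\frac{2m-1}{4m-3}$.

**Non-parametric estimation and online learning.** We borrow several tools.

- Regression on uniformly priced sales is from FGY. Triggering such sales by uncertainty follows Cesa-Bianchi et al. (2009), Tullii et al. (2024) and Y. Fan et al. (2026).
- Shrinking price windows along a dyadic tree follows Chen and Gallego (2021). We time the experiments by a rent-or-buy rule (Karlin et al., 1988).
- We estimate $F$ by a multiresolution residual test (Davies and Kovac, 2001), and analyze it with a local scale in the manner of Fefferman and Phong (1978).
- We aggregate estimates with the Prod update (Cesa-Bianchi et al., 2007) and one-point gradients (Flaxman et al., 2005), using curvature as in van Erven and Koolen (2016).
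- The lower bounds use Assouad's method (Tsybakov, 2009) and extend the uninformative prices of Broder and Rusmevichientong (2012).

Our functional is in the spirit of the moduli of continuity of Donoho and Liu (1991).

### 1.2 Our Contributions

First, we characterize the regret at every feature distribution. Theorem 4.1 gives the upper bound $\tilde O(\mathcal C_T+\sqrt{dT})$, with no condition on the covariance or density of the features. Theorem 5.1 gives the lower bound $\tilde\Omega(\mathcal C_T+\sqrt T)$ for the same features. In the model of FGY, the rates of Y. Fan et al. (2026) and Chai et al. (2026) both follow, and one policy attains them.

Second, we obtain new explicit rates. Under the hypotheses of FGY, three derivatives of $F$ suffice for regret $\tilde O(\sqrt{dT})$, a rate that FGY reach only for super smooth noise. At $m=3$ the exponent of $T$ is $7/11$ in FGY, $5/9$ in Y. Fan et al. (2026), and $1/2$ here. Theorem 5.2 gives the minimax rate under every polynomial anti-concentration condition on the index, including the necessity of $\sqrt{dT}$.

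Third, the upper bounds hold for strongly mixing features (Theorem 4.2).

| Work | Features | Regret, up to logarithms |
|---|---|---|
| FGY | conditions implying a bounded index density | $(Td)^{\frac{2m+1}{4m-1}}$ |
| Y. Fan et al. (2026) | arbitrary | $T^{\frac{2m-1}{4m-3}}+\sqrt{dT}$ |
| Chai et al. (2026) | two-sided density bounds, Lipschitz conditional mean | $T^{\frac{3}{2m+1}}+\sqrt{dT}$ |
| This paper | any distribution | $\mathcal C_T+\sqrt{dT}$ |
| This paper | bounded index density | $T^{\frac{2m-1}{5m-5}}+\sqrt{dT}$ |

*Table 1: Regret bounds for $m$-smooth noise.*

These results are statistical. Our policy enumerates finite nets and is not computationally efficient.

### 1.3 Notation

Fix a real $m\ge2$, and put $k=\lceil m\rceil-1$ and $\ell=\log T$. For $\psi:\mathbb R\to\mathbb R$, let $\|\psi\|_m$ be the largest of $\sup|\psi^{(i)}|$, $0\le i\le k$, and the $(m-k)$-Hölder constant of $\psi^{(k)}$. Both $\psi$ and $\psi'$ are then $\|\psi\|_m$-Lipschitz.

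We write $|J|$ for the length of an interval. Unless stated otherwise, $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on the parameters $(m,L,c_\phi,\delta_z)$ of Assumption 2.1. A tilde also hides powers of $\ell$.

### 1.4 Roadmap

Section 2 states the model and defines $\mathcal C_T$. Section 3 presents the policy. Section 4 contains the upper bounds and Section 5 the lower bounds. All proofs are in the appendices.

## 2 Problem Setting

We scale prices so that the known upper bound on the market value is $1$. At time $t$ the seller sees $x_t$, posts $p_t\in[0,1]$, and observes $y_t=\mathbf 1\{v_t\ge p_t\}$. The noises $z_t$ are i.i.d. with c.d.f. $F$, density $f$ and survival function $S=1-F$. The expected revenue at index $u$ is $r_u(p)=pS(p-u)$. With $p_t^*$ the maximizer of $r_{u_t}$, the regret of a policy $\pi$ is
$$\mathrm{Regret}_\pi(T;\theta_0,F)=\mathbb E\sum_{t=1}^T\big[r_{u_t}(p_t^*)-r_{u_t}(p_t)\big].$$

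**Assumption 2.1.** $F$ belongs to the class $\mathcal F$ of mean-zero c.d.f.s with the following properties.

- $\|F\|_m\le L$, and $f>0$ exactly on $(-\delta_z,\delta_z)$, where $\delta_z<1/2$.
- The virtual value $\phi(w)=w-S(w)/f(w)$ satisfies $\phi'\ge c_\phi>0$ almost everywhere on $(-\delta_z,\delta_z)$.

**Assumption 2.2.** The feature sequence is independent of the noises and of the seller's randomization, and $\|\tilde x_t\|_2\le R$. With $U=[\delta_z,1-\delta_z]$, the parameter $\theta_0$ belongs to
$$\Theta=\{\theta:\ \|\theta\|_2\le R,\ \ \theta^\top\tilde x_t\in U\text{ a.s. for all }t\}.$$
We take $T\ge3$, $1\le d\le T$ and $2\le R\le T$.

The condition on $\phi$ is Assumption 2.1 of FGY. The condition $u_t\in U$ says that $v_t\in(0,1)$. Put $w_F(u)=\phi^{-1}(-u)$ and $g_F(u)=u+w_F(u)$. We record some standard consequences.

**Lemma 2.1.** There are constants $\kappa,\rho\in(0,1)$ and $C_w\ge1$ such that, for $F,G\in\mathcal F$ and $u\in U$:

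1. $g=g_F(u)$ is the unique maximizer of $r_u$, and $g\ge1/(4L)$. Moreover $f\ge1/(8L)$ on $[w_F(u)-\rho,w_F(u)+\rho]$.
2. On $[0,1]$, $r_u'$ is $3L$-Lipschitz and $r_u(g)-r_u(p)\asymp(g-p)^2$. If $|p-g|\le\rho$, then $r_u'(p)(g-p)\ge\kappa(g-p)^2$.
3. $w_F$ is decreasing, and both $w_F$ and its inverse are $C_w$-Lipschitz.
4. $|g_G(u)-g_F(u)|\lesssim|\psi(w)|+|\psi'(w)|$, where $\psi=G-F$ and $w=w_F(u)$.

We extend $w_F$ from $U$ to $\mathbb R$ with slope $-1$, which preserves part 3.

We now define the functional that governs the regret. A *cell* is a dyadic interval $I=[ih,(i+1)h)\subseteq[0,1)$, and $\mathcal D(s)$ is the set of cells of length at least $s$. Let $v_I$ be the midpoint of $I$, and let $3I$ be the closed concentric interval of length $3h$. Let $\mathcal B_I$ be the set of functions
$$b(v)=c\,\chi_I(v)\prod_{i=1}^{l}\frac{v-a_i}{3h},\qquad \chi_I(v)=\Big(1-\frac{4(v-v_I)^2}{9h^2}\Big)_+^{k+1},\tag{2.1}$$
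with $0\le c\le h^{m-1}$, $0\le l\le k-1$ and $a_1,\dots,a_l\in3I$.

**Definition 2.1.** For a cell $I$, let
$$\Lambda_I=\sup\Big\{\sum_{t\le\tau}\mathbb E\,b(u_t)^2:\ \tau\le T,\ b\in\mathcal B_I,\ a\in3I,\ \sum_{t\le\tau}\mathbb E\,(u_t-a)^2b(u_t)^2\le1\Big\}.$$
The *complexity* of the index is
$$\mathcal C_T=\mathcal C_T(\theta_0)=\sum_{I\in\mathcal D(1/T)}\min\{\Lambda_I,\ |I|^{2-2m}\}.$$

The complexity depends only on $m$, $T$ and the marginal laws of the scalars $u_t$. Scaling $b$ down shows that, for all $\tau\le T$, $b\in\mathcal B_I$ and $a\in3I$,
$$\sum_{t\le\tau}\mathbb E\,b(u_t)^2\le\Lambda_I\Big(1+\sum_{t\le\tau}\mathbb E\,(u_t-a)^2b(u_t)^2\Big).\tag{2.2}$$

**Remark 2.1.** Think of $(v-a)b(v)$ as a perturbation of the demand curve of height at most about $h^m$. The constraint in $\Lambda_I$ says that sales at optimal prices cannot detect it. The function $b$ measures its slope, and hence the pricing error it causes. So $\Lambda_I$ is the loss from ignoring such perturbations. The cost of detecting them is $h^{2-2m}$, since this takes $h^{-2m}$ experiments that lose $h^2$ each.

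## 3 Algorithm and Basic Regret Analysis

### 3.1 A Proposed Algorithm

The policy knows $T$, $R$ and $\mathcal F$. It uses constants $A\in\mathbb N$, $C_1,C_2\ge1$ and a dyadic length $h_0$. These depend only on the parameters of $\mathcal F$ and are fixed in Appendix A. Set
$$\eta=(d/T)^{1/4},\qquad\bar\eta=3\eta\sqrt\ell,\qquad n_I=\lceil C_1\ell\,|I|^{-2m}\rceil,\qquad K=C_2\ell^2.$$
If $\bar\eta>h_0$, then $T\lesssim\ell\sqrt{dT}$ and any policy meets our bounds. We therefore assume that $\bar\eta\le h_0$, and likewise that $T$ exceeds a constant.

Let $\mathcal N$ be a $1/(RT)$-net of the ball of radius $R$ in $\mathbb R^{d+1}$, with $\log|\mathcal N|\lesssim d\ell$. Let $\mathcal F_T\subset\mathcal F$ be a finite, ordered $1/T$-net of $\mathcal F$ in the supremum norm.

Each round is a pilot, exploration or exploitation round. We denote the three sets of rounds by $\mathcal T_0,\mathcal T_1,\mathcal T_2$. Each round $s\notin\mathcal T_0$ has an index estimate $\hat u_s$. The policy uses two statistics.

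*Empirical loss.* Define $\hat\Lambda_I(t)$ like $\Lambda_I$, but with $\tau\le t$, and with both sums of expectations replaced by sums over the points $\hat u_s$, $s\le\tau$, $s\notin\mathcal T_0$. It is nondecreasing in $t$ and satisfies the analogue of (2.2).

*Noise estimates.* For $\theta\in\mathcal N$ and integers $i<j$, let
$$\mathcal S=\{s<t:\ s\notin\mathcal T_0,\ \ p_s-\theta^\top\tilde x_s\in[i/T,j/T)\}.$$
Let $\hat F_{t,\theta}$ be the first $G\in\mathcal F_T$ such that, for all $i<j$,
$$\Big|\sum_{s\in\mathcal S}\big(y_s-1+G(p_s-\theta^\top\tilde x_s)\big)\Big|\le3\sqrt{|\mathcal S|\,\ell}.\tag{3.1}$$
If no $G$ qualifies, take the first element of $\mathcal F_T$.

---

**Algorithm 1.** Feature-based pricing with exploration on demand

Start with the uniform distribution $\mu$ on $\mathcal N$. In round $t$, put $V_t=R^{-2}\,\mathrm{Id}+\sum_{s<t,\,s\in\mathcal T_0}\tilde x_s\tilde x_s^\top$.

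1. **Pilot.** If $\tilde x_t^\top V_t^{-1}\tilde x_t>\eta^2$, post $p_t\sim\mathrm{Unif}(0,1)$ and end the round. Otherwise let $\hat u_t$ be the projection of $\tilde x_t^\top V_t^{-1}\sum_{s<t,\,s\in\mathcal T_0}y_s\tilde x_s$ onto $U$.

2. **Updating flags.** A cell $I\in\mathcal D(\bar\eta)$ is *flagged* if $|I|\ge h_0$, or if some $I'\in\mathcal D(\bar\eta)$ with $I'\subseteq I$ has $\hat\Lambda_{I'}(t)\ge|I'|^{2-2m}/K$. It is *finished* once $n_I$ exploration rounds have been assigned to it.

3. **Exploration.** If a flagged, unfinished cell contains $\hat u_t$, assign the round to the longest such cell $I$, put $h=|I|$, do the following, and end the round.
   - Post $p_t\sim\mathrm{Unif}(P_I)$. Here $P_I=[\hat p_{I^+}-Ah,\ \hat p_{I^+}+Ah]\cap[0,1]$, where $I^+$ is the parent of $I$. For the root, $P_I=[0,1]$.
   - If this finishes $I$, split $P_I$ into dyadic bins of length $h$. Let $\hat p_I$ be the left endpoint of the bin that earned the largest total revenue in the $n_I$ rounds.

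4. **Exploitation.** Let $I$ be the cell of length $h_0$ containing $\hat u_t$.
   - For $\theta\in\mathcal N$, obtain $q_t(\theta)$ by projecting $g_{\hat F_{t,\theta}}(\hat u_t)$ onto $[\hat p_I-\rho/4,\hat p_I+\rho/4]$ and then onto $[\eta,1-\eta]$.
   - Put $\bar p_t=\sum_\theta\mu(\theta)q_t(\theta)$. Draw a uniform sign $\xi_t$ and post $p_t=\bar p_t+\eta\xi_t$.
   - Update
$$\mu(\theta)\leftarrow\mu(\theta)\Big[1+\frac{\kappa\eta}{8}\,\xi_tp_ty_t\,\big(q_t(\theta)-\bar p_t\big)\Big].\tag{3.2}$$

---

Ancestors of flagged cells are flagged, so each $\hat p_I$ is defined before it is used.

### 3.2 Main Idea for Regret Analysis

This subsection is informal. A cell of length $h$ is explored only when the loss from not exploring has come within a factor $K$ of the cost $h^{2-2m}$. Exploration therefore costs $\tilde O(\mathcal C_T)$ in total.

For exploitation, suppose first that $\theta_0$ is known. Near the current optimal price, the error $\hat F-F$ looks like a bump of some width $h$ and height $h^m$. Had the corresponding cell been explored, the test (3.1) would have rejected this bump. So the cell is unflagged. The error also passes (3.1) on the past sales, and this bounds its slope in terms of $\hat\Lambda_I$.

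Two difficulties remain. First, past prices were not optimal, so they may carry less information than Definition 2.1 supposes. We show that this costs at most a fraction $O(\ell^2/K)$ of the total regret, which can be absorbed.

Second, the pilot error $\bar\eta$ can far exceed $h^m$, so $\hat u_s$ cannot be used in (3.1). We run the test for every $\theta\in\mathcal N$ instead, and let (3.2) compete with the best of them. This adds $\tilde O(T\eta^2+d/\eta^2)=\tilde O(\sqrt{dT})$, so the dimension never multiplies $\mathcal C_T$.

## 4 Regret Results on Proposed Policy

Assumptions 2.1 and 2.2 are in force throughout. We treat independent features in §4.1 and dependent features in §4.2, and we evaluate $\mathcal C_T$ in §4.3.

### 4.1 Result under Independence Settings

We first state lemmas for the individual steps. "With high probability" means with probability $1-O(T^{-2})$. Write $w_s=p_s-u_s$ and $\bar w_s=w_F(\hat u_s)$, and put
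$$Q=\sum_{t\notin\mathcal T_0}(p_t-p_t^*)^2,\qquad\hat{\mathcal C}=\sum_{I\in\mathcal D(\bar\eta)}\min\{\hat\Lambda_I(T),|I|^{2-2m}\}.$$

**Lemma 4.1.** We have $|\mathcal T_0|\lesssim\ell\sqrt{dT}$. With high probability, $|\hat u_t-u_t|\le\bar\eta$ for all $t\notin\mathcal T_0$.

**Lemma 4.2.** Let $c_0=2\rho\,4^{-k}$. There is a constant $A_0$ such that, with high probability, every finished cell $I$ of length $h$ and every $u\in I\cap U$ satisfy the following.

1. $|\hat p_I-g_F(u)|\le A_0h$.
2. Every interval $J\subseteq[w_F(u)-\rho h,w_F(u)+\rho h]$ with $|J|\ge c_0h$ contains $w_s$ for at least $c_0n_I/(8A)$ of the rounds $s$ assigned to $I$.

On the same event, $\sum_{t\in\mathcal T_1}(p_t-p_t^*)^2\lesssim\ell(1+K\hat{\mathcal C})$.

Next we control the noise estimate at the best point of the net. Fix $\theta_*\in\mathcal N$ with $\|\theta_*-\theta_0\|_2\le1/(RT)$, and put
$$\psi_t=\hat F_{t,\theta_*}-F,\qquad\omega_t=|\psi_t(\bar w_t)|+|\psi_t'(\bar w_t)|.$$
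Let $\nu_t$ be the counting measure of the points $w_s$ with $s<t$ and $s\notin\mathcal T_0$.

**Lemma 4.3.** With high probability, $\nu_t(J)\inf_J\psi_t^2\lesssim\ell$ for all $t$ and all bounded intervals $J$.

Let $\mathcal E$ be the intersection of the events in Lemmas 4.1–4.3. The next lemma is the main step of the analysis.

**Lemma 4.4.** On $\mathcal E$,
$$\sum_{t\in\mathcal T_2}\omega_t^2\lesssim\ell\sqrt{dT}+\ell^3\hat{\mathcal C}+\frac{\ell^2}{K}\,Q.$$

**Lemma 4.5.** We have
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{t\in\mathcal T_2}(p_t-p_t^*)^2\Big]\lesssim\ell\sqrt{dT}+\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{t\in\mathcal T_2}\omega_t^2\Big].$$

The constants in these five lemmas do not depend on $C_2$, and none of the lemmas requires independent features. It remains to compare $\hat{\mathcal C}$ with $\mathcal C_T$. For use in §5, we do so at every parameter in
$$\Theta_T(\theta_0)=\{\theta\in\Theta:\ |(\theta-\theta_0)^\top\tilde x_t|\le T^{-1/4}\text{ a.s. for all }t\}.$$

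**Lemma 4.6.** Let $x_1,\dots,x_T$ be independent and let $\theta\in\Theta_T(\theta_0)$. With high probability, $\hat{\mathcal C}\lesssim\mathcal C_T(\theta)+\ell^2\sqrt{dT}$.

Together the lemmas give our main result.

**Theorem 4.1.** Let Assumptions 2.1 and 2.2 hold, and let $x_1,\dots,x_T$ be independent, not necessarily identically distributed. There is a constant $C=C(m,L,c_\phi,\delta_z)$ such that Algorithm 1 satisfies
$$\mathrm{Regret}(T;\theta_0,F)\le C\Big(\mathcal C_T(\theta_0)\log^3T+\sqrt{dT}\,\log^5T\Big).\tag{4.1}$$
The bound also holds with $\mathcal C_T(\theta)$ in place of $\mathcal C_T(\theta_0)$, for any $\theta\in\Theta_T(\theta_0)$.

**Remark 4.1.** Deterministic feature sequences are included. By conditioning, (4.1) holds for any exogenous feature process if $\mathcal C_T$ is replaced by the expected complexity of the realized sequence.

### 4.2 Result under the Setting with Strong-Mixing Features

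Let $\beta_j$ be the supremum over $s$ of the total variation distance between the joint law of $((x_t)_{t\le s},(x_t)_{t\ge s+j})$ and the product of its two marginals.

**Theorem 4.2.** Suppose that $\beta_j\le e^{-c_\beta j}$ for some $c_\beta>0$. Then (4.1) holds without independence, with $C$ depending also on $c_\beta$.

### 4.3 Explicit Rates

**Proposition 4.1.** The following bounds hold, with constants depending on $m$ and $M$.

1. For all features, $\mathcal C_T\lesssim T^{\frac{2m-1}{4m-3}}$.
2. Suppose that, for some $\alpha\in[0,1]$,
$$\mathbb P(u_t\in J)\le M|J|^\alpha\quad\text{for all }t\text{ and all intervals }J.\tag{4.2}$$
Then $\mathcal C_T\lesssim T^{\frac{2m-1}{(4+\alpha)(m-1)}}$.
3. Suppose that the $u_t$ share a law whose support is an interval, and that each half of any subinterval carries at least a fraction $1/M$ of that subinterval's mass. Then $\mathcal C_T\lesssim T^{\frac3{2m+1}}+\sqrt T$.

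Part 1 recovers the rate of Y. Fan et al. (2026). Part 3 covers the densities of Chai et al. (2026), and recovers their rate without the conditional mean assumption. Part 2 gives the following improvement.

**Corollary 4.1.** In the setting of Theorem 4.1 or 4.2, suppose that each $u_t$ has a density bounded by a constant. Then
$$\mathrm{Regret}(T;\theta_0,F)=\tilde O\big(T^{\frac{2m-1}{5m-5}}+\sqrt{dT}\big).$$
For $m\ge3$ this is $\tilde O(\sqrt{dT})$.

**Remark 4.2.** The hypotheses of FGY imply a bounded density. Their Assumption 4.2 requires the density of $p_t-u_t$, for $p_t\sim\mathrm{Unif}(0,1)$, to have a derivative bounded by $\bar f$ on $\mathbb R$. At $w\in(-1,0)$ that density equals $\mathbb P(u_t\ge-w)$. Hence $u_t$ has a density bounded by $\bar f$. Their conditions on the covariance and on the higher smoothness of the feature law are not needed here.

## 5 Discussion

For the lower bounds we assume that $\mathcal F$ has an interior point $F_0$. This means that $\|F_0\|_m<L$, that $\inf\phi_0'>c_\phi$, and that $F_0$ is infinitely differentiable on $(-\delta_z,\delta_z)$. If $c_\phi<1$ and $L$ is large, the log-concave density proportional to $(\delta_z^2-w^2)_+^{k+1}$ is an example.

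As in FGY, we fix a margin $\delta_v>0$. We assume that $U_0=[\delta_z+\delta_v,1-\delta_z-\delta_v]$ has positive length. Constants in this section may also depend on $F_0$ and $\delta_v$, and $T$ exceeds such a constant.

**1. [Minimax lower bound at every feature distribution]** In the next theorem the feature distribution is given. It is not chosen to make the problem hard.

**Theorem 5.1.** Fix any independent features satisfying Assumption 2.2, and any $\theta_0$ with $\|\theta_0\|_2\le R/2$ and $u_t\in U_0$ almost surely for all $t$. Then
$$\frac{\mathcal C_T(\theta_0)}{\log T}+\sqrt T\ \lesssim\ \inf_\pi\sup_{\theta\in\Theta_T(\theta_0),\,F\in\mathcal F}\mathrm{Regret}_\pi(T;\theta,F)\ \lesssim\ \mathcal C_T(\theta_0)\log^3T+\sqrt{dT}\log^5T.$$
The infimum includes policies that know $\theta_0$ and the feature distribution. Algorithm 1 attains the upper bound knowing neither.

**2. [Minimax rates under anti-concentration]** Over the classes defined by (4.2), the dependence on $d$ is also sharp.

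**Theorem 5.2.** Fix $\alpha\in[0,1]$ and a sufficiently large constant $M$, and let $d\le T^{1/(4m-3)}$. Over all instances with i.i.d. features that satisfy Assumptions 2.1 and 2.2 and condition (4.2), the minimax regret is
$$\tilde\Theta\big(T^{\gamma}+\sqrt{dT}\big),\qquad\gamma=\frac{2m-1}{4m-4+\max\{1,\alpha(m-1)\}}.$$

Anti-concentration therefore does not help when $\alpha\le1/(m-1)$, and it gives the square-root rate exactly when $\alpha\ge2/(m-1)$. For $\alpha=1$ and $2<m<3$, we have $\gamma>\max\{\frac12,\frac3{2m+1}\}$. So an upper bound on the density alone yields the rate of Chai et al. (2026) if and only if $m=2$ or $m\ge3$.

**3. [Limitations]** The policy needs the parameters of $\mathcal F$, including $m$. It also uses $T$. For i.i.d. features and fixed $R$, restarting on doubling horizons removes this need at the cost of one logarithm, because $\mathcal C_T$ is nondecreasing in $T$. Finally, at an individual feature distribution, the second terms of the two bounds in Theorem 5.1 differ by $\sqrt d$ as well as by logarithms.

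## 6 Conclusion

In fixed dimension, the minimax regret of semi-parametric pricing is $\mathcal C_T+\sqrt T$ up to logarithmic factors, and one policy attains it for all feature distributions. Under the hypotheses of FGY, this gives regret $\tilde O(\sqrt{dT})$ for three times differentiable noise distributions. Three questions remain open: an efficient implementation, the exact logarithmic factors, and the dependence on $d$ at each individual distribution.

## Appendix A. Proof under the Time-Independent Feature Setting

Let $\mathcal G$ be the $\sigma$-field generated by all features and by the prices and outcomes of all pilot rounds. The set $\mathcal T_0$ depends only on the features. The estimates $\hat u_t$, the flags, and the assignment of rounds to cells are $\mathcal G$-measurable. Given $\mathcal G$, the noises in the other rounds are i.i.d. with law $F$.

We often use that $T\bar\eta^2=9\ell\sqrt{dT}$, and that a point lies in $3I$ for at most four cells of each length.

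### A.1 Proof of Lemma 4.1

Each pilot round multiplies $\det V_t$ by more than $1+\eta^2$. Hence $|\mathcal T_0|\log(1+\eta^2)\le(d+1)\log(1+TR^4)$, which gives the first claim.

Condition on the features. The pilot outcomes are independent. Since $v_s\in(0,1)$ and $p_s$ is uniform, $\mathbb Ey_s=\mathbb Ev_s=u_s$. For $t\notin\mathcal T_0$, the error before projection is
$$\sum_{s<t,\,s\in\mathcal T_0}a_s(y_s-u_s)-R^{-2}\tilde x_t^\top V_t^{-1}\theta_0,\qquad a_s=\tilde x_t^\top V_t^{-1}\tilde x_s.$$
By Cauchy–Schwarz and $V_t^{-1}\preceq R^2\,\mathrm{Id}$, the second term is at most $\eta$ in absolute value. Also $\sum a_s^2\le\eta^2$, so Hoeffding's inequality bounds the first term by $\eta\sqrt{2\ell}$ with probability at least $1-2T^{-4}$. A union bound over $t$ finishes the proof. ∎

### A.2 Proof of Lemma 4.2

Condition on $\mathcal G$ and assume the event of Lemma 4.1. We will find an integer $A_0$ that does not depend on $A$, and we set $A=2A_0+3$.

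We argue down the tree. Condition on the history before the first round assigned to $I$, and suppose that part 1 holds for the parent of $I$. Then
$$P_I\supseteq[g_F(u)-3h,\ g_F(u)+3h]\cap[0,1]\qquad\text{for all }u\in I\cap U.\tag{A.1}$$
This also holds for the root. The rounds $s$ assigned to $I$ are conditionally independent. They satisfy $|u_s-u|\le2h$, and hence $|p_s^*-g_F(u)|\lesssim h$.

*Part 1.* For each bin, consider the score
$$\frac{|P_I|}{hn_I}\sum_sp_sy_s\mathbf 1\{p_s\in\text{bin}\}.$$
Its mean is the average of $r_{u_s}(p)$ over $s$ and over $p$ in the bin. By Hoeffding's inequality, it deviates from its mean by more than $h^2$ with probability at most $2\exp(-n_Ih^4/(2A^2))$. As $m\ge2$, this is at most $2T^{-4}$ for large $C_1$.

By (A.1) some bin contains $g_F(u)$. By Lemma 2.1(2), the average of $r_{u_s}(p_s^*)-r_{u_s}(p)$ over that bin is $O(h^2)$. The same then holds for the selected bin. So the selected bin contains a point within $O(h)$ of some $p_s^*$. These constants do not involve $A$, and they determine $A_0$.

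*Part 2.* The interval $J$ contains an interval $J'$ of the grid with mesh $c_0h/2$. Only $O(1)$ such grid intervals arise for a given $I$. By Lemma 2.1(1), $J'\subset(-\delta_z,\delta_z)$, so $u_s+J'\subset[0,1]$. Then (A.1) gives $u_s+J'\subseteq P_I$, and each $w_s$ falls in $J'$ with probability at least $c_0/(4A)$. For large $C_1$, Hoeffding's inequality gives the claim with probability at least $1-T^{-4}$. A union bound over the $O(T)$ cells proves both parts.

*Cost.* By part 1 for the parent, a round assigned to $I$ has $|p_s-p_s^*|\lesssim h$. So $I$ contributes $O(\ell|I|^{2-2m})$ in total. There are $O(1)$ cells of length at least $h_0$. Every other flagged cell contains some $I'$ with $\hat\Lambda_{I'}(T)\ge|I'|^{2-2m}/K$, and
$$\sum_{I\supseteq I'}|I|^{2-2m}\le2|I'|^{2-2m}\le2K\min\{\hat\Lambda_{I'}(T),|I'|^{2-2m}\}.$$
Summing over $I'$ gives the last claim. ∎

### A.3 Proof of Lemma 4.3

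The residuals $p_s-\theta_*^\top\tilde x_s$ lie in $(-2,2)$ and within $1/T$ of $w_s$. Fix a grid interval $[i/T,j/T)\subseteq[-2,2]$. Whether a residual falls in it is decided before $y_s$ is drawn. By the Azuma–Hoeffding inequality, the sum of $y_s-S(w_s)$ over the first $n$ such rounds exceeds $\sqrt{3n\ell}$ in absolute value with probability at most $2T^{-6}$. Take a union bound over the $O(T^3)$ choices of $(i,j,n)$.

Replacing $w_s$ by $p_s-\theta_*^\top\tilde x_s$, and $F$ by its nearest element of $\mathcal F_T$, changes such a sum by at most $(L+1)n/T\le\sqrt{n\ell}$. So both $F$ and that element satisfy (3.1) at $\theta_*$. Hence $\hat F_{t,\theta_*}$ does too, and
$$\Big|\sum_{s\in\mathcal S}\psi_t(p_s-\theta_*^\top\tilde x_s)\Big|\le6\sqrt{|\mathcal S|\,\ell}\qquad\text{for every grid interval.}$$

Let $a=\inf_J|\psi_t|$. If $a<12L/T$, the claim is trivial. Otherwise, choose a grid interval that contains the $1/T$-neighborhood of $J$ and lies in its $3/T$-neighborhood. As $\psi_t$ is $2L$-Lipschitz, it has constant sign and modulus at least $a/2$ there. Thus $|\mathcal S|a/2\le6\sqrt{|\mathcal S|\ell}$, and $\nu_t(J)a^2\le|\mathcal S|a^2\le144\ell$. ∎

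### A.4 Proof of Lemma 4.4

Fix $t\in\mathcal T_2$, and write $\psi=\psi_t$ and $w=\bar w_t$. We have $\|\psi\|_m\le2L$.

**Step I: the local scale.** Let
$$H=\max_{0\le i\le k}\big(|\psi^{(i)}(w)|/(2L)\big)^{1/(m-i)}\le1,$$
and let $j$ attain the maximum. If $H=0$ then $\omega_t=0$, so assume $H>0$. Define $c_1$ by $(k+1)c_1^{m-k}=1/2$, and put $Z=[w-c_1H,w+c_1H]$. For $v\in Z$ and $i\le k$, Taylor's formula gives
$$|\psi^{(i)}(v)-\psi^{(i)}(w)|\le2L(k+1)c_1^{m-k}H^{m-i}=LH^{m-i}.$$
Therefore, on $Z$,
$$|\psi^{(i)}|\le3LH^{m-i}\quad(i\le k),\qquad|\psi^{(j)}|\ge LH^{m-j}.\tag{A.2}$$

Let $h$ be the largest dyadic number with $(2C_w+1)h\le c_1H$, so that $h\asymp H$. If $h<\bar\eta$, then $\omega_t\lesssim H^{m-1}\lesssim\bar\eta$. Such rounds contribute $O(T\bar\eta^2)$ in total.

Otherwise, let $I\in\mathcal D(\bar\eta)$ be the cell of length $h$ containing $\hat u_t$, and put $J=w_F(3I)$. Then $|J|\asymp h$, and the $h$-neighborhood of $J$ lies in $Z$.

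**Step II: $I$ is not flagged.** Suppose that it is. Since $t$ is an exploitation round, $I$ is finished. By (A.2) and Lemma E.2, the interval $[w-\rho h,w+\rho h]$ has a subinterval of length at least $c_0h$ on which $|\psi|\gtrsim h^m$. Lemmas 4.2(2) and 4.3 then give $n_Ih^{2m}\lesssim A\ell$, with a constant that does not involve $C_1$. This is false once $C_1$ is large, and we fix such a $C_1$. Hence
$$\hat\Lambda_I(t)\le\min\{\hat\Lambda_I(T),\ h^{2-2m}/K\}.\tag{A.3}$$

**Step III: the error is small at past optimal prices.** We first show that
$$\int_Z\psi^2\,d\nu_t\lesssim\ell^2.\tag{A.4}$$
If $j=0$, then $\sup_Z|\psi|\le3\inf_Z|\psi|$, and Lemma 4.3 applies directly. If $j\ge1$, Rolle's theorem shows that $\psi$ takes each value at most $j$ times on $Z$. So $Z\cap\{|\psi|\ge x\}$ is a union of $O(1)$ intervals, and its $\nu_t$-measure is $O(\ell/x^2)$. Integrating against $2x\,dx$ over $[1/T,2L]$, and using $\nu_t(\mathbb R)\le T$ for smaller $x$, gives (A.4).

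Now let $\hat u_s\in3I$, so that $\bar w_s\in J$. If $w_s\in Z$, we use the bound on $\psi'$ in (A.2). If $w_s\notin Z$, then $|w_s-\bar w_s|\ge h$, and we use the bound on $\psi$. In both cases
$$|\psi(\bar w_s)|\le|\psi(w_s)|\mathbf 1\{w_s\in Z\}+O(h^{m-1})\,|w_s-\bar w_s|.$$
Put $Q_I=\sum_{s\notin\mathcal T_0,\ \hat u_s\in3I}(w_s-\bar w_s)^2$. Bounding the term $s=t$ by a constant, we obtain
$$\sum_{s\le t,\ s\notin\mathcal T_0,\ \hat u_s\in3I}\psi(\bar w_s)^2\lesssim\ell^2+h^{2m-2}Q_I.\tag{A.5}$$

**Step IV: reduction to $\mathcal B_I$.** There are $l\le k-1$, $c\ge0$ and $a_0,\dots,a_l\in J$ such that
$$c\prod_{i=0}^l|v-a_i|\le|\psi(v)|\quad(v\in J),\qquad\omega_t\lesssim c\prod_{i=1}^l|w-a_i|.$$
For $j\ge1$ this is Lemma E.1. For $j=0$, take $l=0$, $a_0=w$ and $c=LH^{m-1}$. Some point of $J$ is at distance $\gtrsim h$ from all the $a_i$, so (A.2) gives $ch^l\lesssim h^{m-1}$.

Put $a_i'=w_F^{-1}(a_i)\in3I$ and $b(v)=c_*c\,\chi_I(v)\prod_{i=1}^l(v-a_i')$. Recall that $w_F$ is bi-Lipschitz and that $\chi_I\gtrsim1$ on $I$. For a small constant $c_*$, we therefore have
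$$b\in\mathcal B_I,\qquad|(v-a_0')b(v)|\le|\psi(w_F(v))|\ \text{ on }3I,\qquad\omega_t\lesssim|b(\hat u_t)|.$$
By (A.5) and the empirical form of (2.2),
$$\sum_{s\le t,\ s\notin\mathcal T_0}b(\hat u_s)^2\lesssim\hat\Lambda_I(t)\big(\ell^2+h^{2m-2}Q_I\big).\tag{A.6}$$

**Step V: summation.** Let $e_I(v)\in\mathbb R^k$ have entries $\chi_I(v)((v-v_I)/h)^i$ for $0\le i<k$. Put
$$\Sigma_{I,t}=\mathrm{Id}+\sum_{s\le t,\ s\notin\mathcal T_0}e_I(\hat u_s)e_I(\hat u_s)^\top,\qquad\lambda_{I,t}=e_I(\hat u_t)^\top\Sigma_{I,t}^{-1}e_I(\hat u_t).$$
Since $\lambda_{I,t}=1-\det\Sigma_{I,t-1}/\det\Sigma_{I,t}$, we have $\sum_{t\notin\mathcal T_0}\lambda_{I,t}\le\log\det\Sigma_{I,T}\lesssim\ell$.

Write $b=\beta^\top e_I$, where $\|\beta\|_2\lesssim h^{m-1}$. By Cauchy–Schwarz, (A.6) and (A.3),
$$\omega_t^2\lesssim\lambda_{I,t}\,\beta^\top\Sigma_{I,t}\beta\lesssim\lambda_{I,t}\Big(h^{2m-2}+\ell^2\min\{\hat\Lambda_I(T),h^{2-2m}\}+\frac{Q_I}K\Big).$$
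The bracket depends only on $I$. Sum over $t$ and then over $I$, using $\sum_I|I|^{2m-2}\le2$. This gives
$$\sum_{t\in\mathcal T_2}\omega_t^2\lesssim T\bar\eta^2+\ell+\ell^3\hat{\mathcal C}+\frac\ell K\sum_IQ_I.$$
Finally, $|w_s-\bar w_s|\le|p_s-p_s^*|+C_w\bar\eta$, so $\sum_IQ_I\lesssim\ell(Q+T\bar\eta^2)$. As $K\ge\ell^2$, the lemma follows. ∎

### A.5 Proof of Lemma 4.5

All sums run over $t\in\mathcal T_2$. Put $\Delta_t=q_t(\theta_*)-\bar p_t$ and $Y_t=\xi_tp_ty_t/\eta$. The update (3.2) keeps the weights positive and preserves their total, so the final weight of $\theta_*$ is at most $1$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain
$$\sum_t\Big(Y_t\Delta_t-\frac\kappa8\Delta_t^2\Big)\le\frac{8\log|\mathcal N|}{\kappa\eta^2}\lesssim\ell\sqrt{dT}.\tag{A.7}$$
Given $\mathcal G$ and the past, $\Delta_t$ is fixed and $Y_t$ has mean
$$\bar Y_t=\frac{r_{u_t}(\bar p_t+\eta)-r_{u_t}(\bar p_t-\eta)}{2\eta}=r_{u_t}'(\bar p_t)+O(\eta).$$
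So (A.7) holds in expectation with $\bar Y_t$ in place of $Y_t$.

Choose $h_0$ with $(A_0+1+C_w)h_0\le\rho/4$. On $\mathcal E$ we then have $|\hat p_I-p_t^*|\le\rho/4$. So the first projection interval in the exploitation step contains $p_t^*$ and lies within $\rho/2$ of it. The second projection is inactive, because $[p_t^*-\rho,p_t^*+\rho]\subset(0,1)$ by Lemma 2.1(1).

Put $e_t=p_t^*-\bar p_t$ and $o_t=q_t(\theta_*)-p_t^*$, so that $\Delta_t=e_t+o_t$. On $\mathcal E$, Lemma 2.1 gives
$$|o_t|\lesssim\omega_t+\bar\eta,\qquad r_{u_t}'(\bar p_t)e_t\ge\kappa e_t^2,\qquad|r_{u_t}'(\bar p_t)|\le3L|e_t|.$$
Hence, by Young's inequality,
$$\bar Y_t\Delta_t-\frac\kappa8\Delta_t^2\ge\frac\kappa2e_t^2-O(\omega_t^2+\bar\eta^2).$$
Off $\mathcal E$ the left side is bounded below by a constant, and $\mathbb P(\mathcal E^c)=O(T^{-2})$. Since $|p_t-p_t^*|\le|e_t|+\eta$, summing and taking expectations proves the lemma. ∎

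### A.6 Proof of Lemma 4.6

Write $u_t'=\theta^\top\tilde x_t$, and let $\Lambda_I$ refer to $\theta$. On the event of Lemma 4.1, $|\hat u_t-u_t'|\le2\bar\eta$ for $t\notin\mathcal T_0$. For $b\in\mathcal B_I$ and $a\in3I$, put $b_a(v)=(v-a)b(v)$.

We claim that with high probability, simultaneously for all $I\in\mathcal D(\bar\eta)$ and all $\tau,b,a$,
$$\sum_{t\le\tau}b(u_t')^2\lesssim\sum_{t\le\tau}\mathbb Eb(u_t')^2+\ell h^{2m-2},\qquad\sum_{t\le\tau}\mathbb Eb_a(u_t')^2\lesssim\sum_{t\le\tau}b_a(u_t')^2+\ell h^{2m}.\tag{A.8}$$
For a sum $X$ of independent $[0,1]$-valued variables, each of the bounds $X\le2\mathbb EX+x$ and $\mathbb EX\le2X+2x$ fails with probability at most $e^{-x}$. The functions $b^2/h^{2m-2}$ and $b_a^2/(9h^{2m})$ take values in $[0,1]$. They are uniformly Lipschitz in the $O(1)$ bounded parameters $c/h^{m-1}$, $(a_i-v_I)/h$ and $(a-v_I)/h$. So they have $1/T$-nets of size $T^{O(1)}$ in the supremum norm, and a union bound proves (A.8).

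Put
$$D_I=\ell h^2+\#\{t\in\mathcal T_0:u_t'\in3I\}+\bar\eta^2\,\#\{t\notin\mathcal T_0:\ u_t'\in3I\text{ or }\hat u_t\in3I\}.$$
By Lemma 4.1, $\sum_ID_I\lesssim\ell^2\sqrt{dT}$.

Let $(\tau,b,a)$ be feasible for $\hat\Lambda_I(T)$. The function $b_a$ is $O(h^{m-1})$-Lipschitz and bounded by $3h^m$. So (A.8) gives $\sum_{t\le\tau}\mathbb Eb_a(u_t')^2\lesssim1+h^{2m-2}D_I$. The function $b$ is $O(1)$-Lipschitz, because $m\ge2$. So (A.8) and (2.2) give
$$\sum_{t\le\tau,\ t\notin\mathcal T_0}b(\hat u_t)^2\lesssim\sum_{t\le\tau}\mathbb Eb(u_t')^2+D_I\lesssim\Lambda_I(1+h^{2m-2}D_I)+D_I.$$
If $\Lambda_I\le h^{2-2m}$, the right side is $O(\Lambda_I+D_I)$. In either case, therefore,
$$\min\{\hat\Lambda_I(T),h^{2-2m}\}\lesssim\min\{\Lambda_I,h^{2-2m}\}+D_I.$$
Summing over $I$ finishes the proof. ∎

### A.7 Proof of Theorem 4.1

Lemmas 4.2, 4.4 and 4.5 give a constant $C'$, independent of $C_2$, such that
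$$\mathbb E[\mathbf 1_{\mathcal E}Q]\le C'\Big(\ell\sqrt{dT}+(\ell K+\ell^3)\,\mathbb E[\mathbf 1_{\mathcal E}\hat{\mathcal C}]+\frac{\ell^2}K\,\mathbb E[\mathbf 1_{\mathcal E}Q]\Big).$$
Fix $C_2=\max\{1,2C'\}$ and move the last term to the left.

We always have $\hat{\mathcal C}\le\sum_h4Th^{2m-2}\lesssim T$, where the sum is over dyadic $h\le1$. So Lemma 4.6 gives $\mathbb E\hat{\mathcal C}\lesssim\mathcal C_T(\theta)+\ell^2\sqrt{dT}$. By Lemmas 2.1(2) and 4.1,
$$\mathrm{Regret}\lesssim\ell\sqrt{dT}+\mathbb E[\mathbf 1_{\mathcal E}Q]+T\,\mathbb P(\mathcal E^c)\lesssim\ell^3\mathcal C_T(\theta)+\ell^5\sqrt{dT}.\qquad∎$$

## Appendix B. Proof under the Strong-Mixing Feature Setting

Independence was used only in (A.8). Split the rounds into residue classes modulo $q=\lceil3\ell/c_\beta\rceil$. By induction on $n$, the features in a class of size $n$ are within total variation $n\beta_q$ of independent features with the same marginals.

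Apply (A.8) in each class, with failure probability $O(T^{-3})$, and add the results. The total failure probability is $O(qT^{-3})+T\beta_q=O(T^{-2})$. This gives (A.8) with $q\ell$ in place of $\ell$.

The first term of $D_I$ becomes $q\ell h^2$, whose sum over all cells is $O(\ell^2)$. So Lemma 4.6 remains true, and §A.7 proves Theorem 4.2. ∎

## Appendix C. Proof of Proposition 4.1

**Part 1.** We have $\Lambda_I\le h^{2m-2}\sum_t\mathbb P(u_t\in3I)$. So the cells of length $h$ contribute at most $\min\{h^{1-2m},4Th^{2m-2}\}$. The two geometric sequences cross at $h\asymp T^{-1/(4m-3)}$, which gives the bound.

**Part 2.** For feasible $(\tau,b,a)$ and $s>0$, split according to whether $|u_t-a|>s$. This gives
$$\sum_{t\le\tau}\mathbb Eb(u_t)^2\le s^{-2}+TM(2s)^\alpha h^{2m-2}.$$
Optimizing over $s$ yields $\Lambda_I\lesssim(Th^{2m-2})^{2/(2+\alpha)}$. So the cells of length $h$ contribute
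$$O\big(\min\{h^{1-2m},\ h^{-1}(Th^{2m-2})^{2/(2+\alpha)}\}\big).$$
The second entry increases geometrically in $h$, because $4m-4\ge4>2+\alpha$. The entries cross at $h=T^{-1/((4+\alpha)(m-1))}$, which gives the bound. The case $\alpha=1$ proves Corollary 4.1.

**Part 3.** For each $h$, at most eight intervals $3I$ contain an endpoint of the support. Each contributes at most $\min\{h^{2-2m},Th^{2m-2}\}$, and these terms sum to $O(\sqrt T)$.

Now let $3I$ lie inside the support, and let $b$ be as in (2.1). A bounded number of halvings of $3I$ produces a subinterval at distance $\gtrsim h$ from $a,a_1,\dots,a_l$ and from the ends of $3I$. It carries a constant fraction of the mass of $3I$. On it, $|(v-a)b(v)|\gtrsim hc\ge h\sup|b|$. Hence $\Lambda_I\lesssim h^{-2}$. These cells contribute $\sum_hO(\min\{h^{-3},Th^{2m-2}\})\lesssim T^{3/(2m+1)}$. ∎

## Appendix D. Proof of the Lower Bounds

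Write $w_0=w_{F_0}$ and $p_0=g_{F_0}$. Let $W$ be the closed $\rho$-neighborhood of $w_0(U)$. On $W$, the functions $f_0$, $F_0$ and $S_0$ are bounded away from zero. Since $\phi'=2+Sf'/f^2$ and $F_0$ is an interior point, there is $\varepsilon_0>0$ such that
$$\operatorname{supp}\Psi\subseteq W,\quad\int\Psi=0,\quad\|\Psi\|_m\le\varepsilon_0\quad\Longrightarrow\quad F_0-\Psi\in\mathcal F.\tag{D.1}$$
We take $\varepsilon_0$ so small that $S_0+\Psi$ also stays away from $0$ and $1$ on $W$.

Let $\mathsf h^2(q,q')=(\sqrt q-\sqrt{q'})^2+(\sqrt{1-q}-\sqrt{1-q'})^2$. Then $\mathsf h$ is a metric, and $\mathsf h(q,q')\lesssim|q-q'|$ when $q$ is bounded away from $0$ and $1$.

### D.1 A form of Assouad's lemma

Consider models $(\theta_\sigma,F_\sigma)\in\Theta\times\mathcal F$, indexed by $\sigma\in\{0,1\}^N$, that share the same independent features. Let $D_\sigma(x,p)$ be the sale probability and $p_\sigma(x)$ the optimal price. Let $\sigma^j$ be $\sigma$ with coordinate $j$ flipped. For a given policy and times $\tau_j\le T$, put
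$$Q_\sigma=\mathbb E_\sigma\sum_{t\le T}(p_t-p_\sigma(x_t))^2,\qquad\mathcal I_j(\sigma)=\mathbb E_\sigma\sum_{t\le\tau_j}\mathsf h^2\big(D_\sigma(x_t,p_t),D_{\sigma^j}(x_t,p_t)\big).$$

**Lemma D.1.** Suppose that there are disjoint sets $X_j$ and numbers $\lambda_j>0$ such that, for all $\sigma$ and $j$,
$$\sum_{t\le\tau_j}\mathbb E\big[(p_\sigma-p_{\sigma^j})^2(x_t)\,\mathbf 1\{x_t\in X_j\}\big]\ge\lambda_j,\tag{D.2}$$
$$\sum_i\lambda_i\mathcal I_i(\sigma)\le\frac14\sum_i\lambda_i+Q_\sigma.\tag{D.3}$$
Then the regret in one of the models is $\gtrsim\sum_j\lambda_j$.

*Proof.* For $\bar q=(q+q')/2$, the Bernoulli divergence satisfies
$$\mathrm{kl}(q,\bar q)\le\frac{(q-\bar q)^2}{\bar q(1-\bar q)}\le\mathsf h^2(q,q').$$
Compare the laws of the history up to $\tau_j$ under $\sigma$ and $\sigma^j$ with its law under the demand $(D_\sigma+D_{\sigma^j})/2$. The history includes the seller's randomization. By the chain rule and Pinsker's inequality, the total variation distance between the first two laws satisfies
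$$\mathrm{TV}\le\sqrt{\mathcal I_j(\sigma)+\mathcal I_j(\sigma^j)}\le\tfrac12\big(1+\mathcal I_j(\sigma)+\mathcal I_j(\sigma^j)\big).$$

The feature $x_t$ is independent of the past. So, given $x_t=x$ with $t\le\tau_j$, the expected squared price errors under $\sigma$ and $\sigma^j$ sum to at least $\frac12(p_\sigma-p_{\sigma^j})^2(x)(1-\mathrm{TV})$. Let bars denote averages over $\sigma$. By (D.2) and (D.3),
$$\bar Q\ge\frac14\sum_j\lambda_j\Big(\frac12-\bar{\mathcal I}_j\Big)\ge\frac1{16}\sum_j\lambda_j-\frac14\bar Q.$$
Lemma 2.1(2) converts this into a bound on the regret. ∎

### D.2 Perturbations hidden by a change of parameter

Let $\theta_0$ and the features be as in Theorem 5.1.

**Lemma D.2.** For each $C_0\ge1$ there is $c_2>0$ with the following property, and any smaller positive constant also has it. Let $N\le T$ and $\varepsilon=c_2(N/T)^{1/4}$. Let $e_1,\dots,e_N$ be smooth functions with zero integrals, supported in disjoint closed intervals $J_j\subseteq W$. Put $\Psi_\sigma=\varepsilon\sum_j\sigma_je_j$. Suppose that, for all $j$, $\sigma$ and $t$:

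1. $|e_j|+|e_j'|\le C_0$ and $\|\Psi_\sigma\|_m\le C_0c_2$.
2. $\mathbb P\big(|(e_j/f_0)'(w_0(u_t))|\ge1/C_0\big)\ge1/(C_0N)$.
3. $u_t-(\Psi_\sigma/f_0)(w_0(u_t))=\theta_\sigma^\top\tilde x_t$ for some $\theta_\sigma$ with $\|\theta_\sigma\|_2\le R$.

Then every policy has regret $\gtrsim\sqrt{NT}$ in one of the models $(\theta_\sigma,F_0-\Psi_\sigma)$. The constant may depend on $C_0$ and $c_2$.

*Proof.* The implied constants below depend on $C_0$ but not on $c_2$. Fix an index value $u$. Write $w=w_0(u)$, $p_0=p_0(u)$ and $\zeta=-\Psi_\sigma(w)/f_0(w)=O(\varepsilon)$. The index in model $\sigma$ is $u+\zeta$. For small $c_2$ it lies in $U$, and (D.1) applies. By Lemma 2.1(3) and (4), $|p_\sigma-p_0|\lesssim\varepsilon$.

The change in demand is
$$\Delta(p)=(S_0+\Psi_\sigma)(p-u-\zeta)-S_0(p-u).$$
It satisfies $|\Delta'|\lesssim\varepsilon$ everywhere. Taylor expansion at $w$ gives
$$\Delta(p_0)=f_0(w)\zeta+\Psi_\sigma(w)+O(\varepsilon^2)=O(\varepsilon^2),$$
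$$\Delta'(p_0)=f_0'(w)\zeta+\Psi_\sigma'(w)+O(c_2\varepsilon)=f_0(w)\,(\Psi_\sigma/f_0)'(w)+O(c_2\varepsilon).$$

*Separation.* Take $\tau_j=T$ and $X_j=\{x:w_0(\theta_0^\top\tilde x)\in J_j\}$. On $X_j$ we have $p_\sigma=p_0$ if $\sigma_j=0$, by Lemma 2.1(4). If $\sigma_j=1$, the derivative of the revenue at $p_0$ is $\Delta(p_0)+p_0\Delta'(p_0)$. For small $c_2$, its modulus is $\gtrsim\varepsilon$ on the event in condition 2. There $|p_\sigma-p_0|\gtrsim\varepsilon$, by Lemma 2.1(2). So (D.2) holds with equal weights $\lambda_j\asymp\varepsilon^2T/N$.

*Information.* We claim that
$$\mathsf h\big(D_\sigma,S_0(p-u)\big)\lesssim\varepsilon|p-p_0|+\varepsilon^2.$$
For $|p-p_0|\le\rho$, this follows from the bounds on $\Delta$, because $p-u\in W$. For other $p$, a bound $O(\varepsilon)$ suffices. A nonnegative function $q$ on $\mathbb R$ with an $L$-Lipschitz derivative satisfies $q'^2\le2Lq$. So $\sqrt{S_0}$ and $\sqrt{F_0}$ are Lipschitz, and the shift by $\zeta$ contributes $O(\varepsilon)$. Adding $\Psi_\sigma$, which is supported in $W$, also contributes $O(\varepsilon)$. This proves the claim.

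Now $D_{\sigma^j}\ne D_\sigma$ only if $w\in J_j$ or $p-u-\zeta\in J_j$, which happens for at most two $j$. The triangle inequality and $|p_\sigma-p_0|\lesssim\varepsilon$ give $\sum_j\mathcal I_j(\sigma)\lesssim\varepsilon^2Q_\sigma+T\varepsilon^4$. Hence
$$\sum_j\lambda_j\mathcal I_j(\sigma)\lesssim c_2^4\Big(Q_\sigma+\sum_j\lambda_j\Big).$$
So (D.3) holds for small $c_2$. Lemma D.1 gives regret $\gtrsim\varepsilon^2T=c_2^2\sqrt{NT}$. ∎

### D.3 Proof of Theorem 5.1

The upper bound is Theorem 4.1, because $\theta\in\Theta_T(\theta_0)$ implies $\theta_0\in\Theta_T(\theta)$.

For the term $\sqrt T$, use Lemma D.2 with $N=1$. Let $e_1$ be a fixed smooth function with zero integral and support in $W$ that equals $f_0\phi_0$ near $w_0(U)$. There $(e_1/f_0)'=\phi_0'\ge c_\phi$. Since $\phi_0(w_0(u))=-u$, condition 3 holds with $\theta_\sigma=(1+\sigma\varepsilon)\theta_0\in\Theta_T(\theta_0)$.

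For the term $\mathcal C_T/\ell$, we keep $\theta=\theta_0$. Let $h_1$ be a small constant. Cells longer than $h_1$ contribute $O(1)$ to $\mathcal C_T$. In view of the bound just proved, we may assume that they contribute at most half of it. By pigeonholing over lengths and over positions modulo four, there are cells $I_1,\dots,I_N$ of one length $h\le h_1$ such that the intervals $3I_j$ are at distance at least $h$ from each other, and
$$s_j:=\min\{\Lambda_{I_j},h^{2-2m}\}>0,\qquad\sum_js_j\gtrsim\mathcal C_T/\ell.$$
Each $3I_j$ meets $U$. So, for small $h_1$, the interval $J_j=w_0(3I_j)$ lies within $\rho/4$ of $w_0(U)$.

**Step I: a perturbation with a large derivative.** Choose $(\tau_j,b,a)$ feasible for $\Lambda_{I_j}$ with $\sum_{t\le\tau_j}\mathbb Eb(u_t)^2=s_j/2$, scaling $b$ down if necessary. Define the seminorm $\|q\|_{(j)}^2=\sum_{t\le\tau_j}\mathbb Eq(w_0(u_t))^2$.

Obtain $\tilde b$ from (2.1) by replacing each $a_i$ with $w_0(a_i)$, and $\chi_{I_j}$ with its affine rescaling to $J_j$. Put $\tilde\psi(w)=(w-w_0(a))\tilde b(w)$. On its support, $|b|$ is a multiple of a product of distances to fixed points, and $w_0$ is bi-Lipschitz. Hence $|\tilde b\circ w_0|\asymp|b|$, and
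$$\|\tilde b\|_{(j)}^2\asymp s_j,\qquad\|\tilde\psi\|_{(j)}\lesssim1,\qquad\beta:=\|\tilde\psi\|_{(j)}/\|\tilde b\|_{(j)}\lesssim h.$$
The identity $\tilde b^2=\tilde\psi'\tilde b-\tilde\psi\tilde b'$ and Cauchy–Schwarz give
$$\|\tilde b\|_{(j)}\le\|\tilde\psi'\|_{(j)}+\|\beta\tilde b'\|_{(j)}.$$
So one of $\tilde\psi$ and $\beta\tilde b$ has a derivative of seminorm at least $\|\tilde b\|_{(j)}/2$. Both functions have seminorm $\beta\|\tilde b\|_{(j)}$. Scale the chosen one down until its derivative has seminorm exactly $\|\tilde b\|_{(j)}/2$, and call it $\psi_j$. It is supported in $J_j$ and satisfies
$$\|\psi_j'\|_{(j)}^2\asymp s_j,\qquad\|\psi_j\|_{(j)}\lesssim\min\{1,h\|\psi_j'\|_{(j)}\},\qquad|\psi_j^{(i)}|\lesssim h^{m-i}\quad(i\le k+1).\tag{D.4}$$
For $i=k+1$, the last bound refers to the Lipschitz constant of $\psi_j^{(k)}$.

**Step II: the models.** Fix a smooth function $\Gamma$ with $\int\Gamma=1$, supported in $W$ at distance at least $\rho/2$ from $w_0(U)$. For a small constant $\varepsilon$, put
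$$\Psi_\sigma=\varepsilon\sum_j\sigma_j\Big(\psi_j-\Gamma\int\psi_j\Big),\qquad F_\sigma=F_0-\Psi_\sigma.$$
The supports of the $\psi_j$ are disjoint, and $|\int\psi_j|\lesssim h^{m+1}$. So (D.4) gives $\|\Psi_\sigma\|_m\lesssim\varepsilon$, and $F_\sigma\in\mathcal F$ by (D.1).

By Lemma 2.1(4), $p_\sigma(u)=p_0(u)$ unless $u\in3I_j$ for some $j$ with $\sigma_j=1$. In that case Lemma 2.1(2) and (4) give
$$\varepsilon|\psi_j+p_0(u)\psi_j'|\ \lesssim\ |p_\sigma(u)-p_0(u)|\ \lesssim\ \varepsilon(|\psi_j|+|\psi_j'|),\tag{D.5}$$
where $\psi_j$ and $\psi_j'$ are evaluated at $w_0(u)$. Recall that $p_0\ge1/(4L)$ and $\|\psi_j\|_{(j)}\lesssim h_1\|\psi_j'\|_{(j)}$. For small $h_1$, (D.2) therefore holds with $X_j=\{x:\theta_0^\top\tilde x\in3I_j\}$ and $\lambda_j\asymp\varepsilon^2s_j$.

**Step III: information.** Put $w_\sigma=w_{F_\sigma}$. By (D.5), $|w_\sigma-w_0|\lesssim\varepsilon h$ on $U$. For small $\varepsilon$, this is less than the gaps between the $J_j$. So $\psi_j(w_\sigma(u))=0$ unless $u\in3I_j$. Using (D.4) and (D.5) on $3I_j$, we get
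$$\sum_{t\le\tau_j}\mathbb E\psi_j(w_\sigma(u_t))^2\lesssim\|\psi_j\|_{(j)}^2+h^{2m-2}s_j\lesssim1.$$

Let $e_t=p_t-p_\sigma(u_t)$ and $w_t=p_t-u_t$. Then
$$|\psi_j(w_t)|\le|\psi_j(w_\sigma(u_t))|+O(h^{m-1})\,|e_t|\,\mathbf 1\{w_t\in J_j\}.$$
Also $|\Gamma(w_t)|\lesssim|e_t|$, because $\Gamma(w_\sigma(u_t))=0$. Consequently
$$\mathcal I_j(\sigma)\lesssim\varepsilon^2\Big(1+h^{2m-2}\,\mathbb E_\sigma\sum_te_t^2\mathbf 1\{w_t\in J_j\}+h^{2m+2}Q_\sigma\Big).$$
Since $\lambda_j\lesssim h^{2-2m}$ and $N\le1/h$, we obtain $\sum_j\lambda_j\mathcal I_j(\sigma)\lesssim\varepsilon^2(\sum_j\lambda_j+Q_\sigma)$. So (D.3) holds for a small constant $\varepsilon$. Lemma D.1 gives regret $\gtrsim\sum_js_j\gtrsim\mathcal C_T/\ell$. ∎

### D.4 Proof of Theorem 5.2

The upper bound follows from Theorem 4.1 and parts 1 and 2 of Proposition 4.1. In the lower bounds, the index $u$ is the first feature and $\theta_0=(1,0,\dots,0)^\top$. Unused features are zero. The alternatives in §D.3 keep the index or multiply it by $1+\varepsilon$, so they preserve (4.2).

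**The term $T^\gamma$.** The classes grow as $\alpha$ decreases, so it suffices to treat $\alpha\ge1/(m-1)$. Take a dyadic $h\asymp T^{-1/((4+\alpha)(m-1))}$ and put $s=h^{m-1}$. Then $s\le s^\alpha\le h$ and $Ts^{4+\alpha}\asymp1$.

Select every fourth cell of length $h$ in the left half of $U_0$. In each, spread mass $s^\alpha$ uniformly over the concentric interval of length $s$. The total mass used is at most $1$. Spread the rest uniformly over the last quarter of $U_0$.

An interval of length $x\le s$ receives mass at most $xs^{\alpha-1}\le x^\alpha$ from the selected cells. One of length $x\in[s,1]$ receives at most $(x/h+2)s^\alpha\le3x^\alpha$. So (4.2) holds for a large constant $M$.

For a selected cell $I$, take $b=s\chi_I$ and $a=v_I$. Then
$$T\,\mathbb Eb(u)^2\asymp Ts^{2+\alpha}\asymp h^{2-2m},\qquad T\,\mathbb E(u-a)^2b(u)^2\le Ts^{4+\alpha}\lesssim1.$$
By (2.2), $\Lambda_I\gtrsim h^{2-2m}$. Hence $\mathcal C_T\gtrsim h^{1-2m}\asymp T^\gamma$, and §D.3 gives regret $\gtrsim T^\gamma/\ell$.

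**The term $\sqrt{dT}$.** Let $u$ be uniform on $U_0$. If $d$ is below a constant, the bound $\sqrt T$ of §D.3 suffices. Otherwise put $N=d-1$. Choose disjoint closed intervals $J_j\subseteq w_0(U_0)$ with midpoints $a_j$ and a common length $h\asymp1/N$.

Fix a nonzero, odd, smooth function $e$ supported in $(-1/2,1/2)$, and put $e_j(w)=h\,e((w-a_j)/h)$. We check the conditions of Lemma D.2.

1. We have $|e_j|+|e_j'|\lesssim1$ and $\|\Psi_\sigma\|_m\lesssim\varepsilon h^{1-m}\lesssim c_2(N^{4m-3}/T)^{1/4}\le c_2$.
2. We have $(e_j/f_0)'=e_j'/f_0+O(h)$. For large $d$, this is bounded away from zero on a constant fraction of $J_j$. The variable $w_0(u)$ falls in that set with probability $\gtrsim1/N$.
3. Let feature $j+1$ equal $-\sqrt{\varepsilon/h}\,(e_j/f_0)(w_0(u))$, and put $\theta_\sigma=(1,\sqrt{\varepsilon h}\,\sigma^\top,0)^\top$. At most one of these $N$ features is nonzero. For small $c_2$, both $\|\tilde x\|_2$ and $\|\theta_\sigma\|_2$ are at most $2$.

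In model $\sigma$ the index is a function of $u$ with derivative $1+O(\varepsilon)\ge1/2$. So its density is at most $2/|U_0|$, and (4.2) holds. Lemma D.2 gives regret $\gtrsim\sqrt{dT}$. ∎

## Appendix E. Proof of Technical Lemmas

### E.1 Proof of Lemma 2.1

As $F$ is $L$-Lipschitz, the price $u-\delta_z+1/(2L)$ sells with probability at least $1/2$ and earns at least $1/(4L)$. So every maximizer $p$ lies in $[1/(4L),1)$. With $w=p-u$, it satisfies $S(w)=pf(w)$. Hence $f(w)\ge pS(w)\ge1/(4L)$ and $\phi(w)=-u$. As $f$ is $L$-Lipschitz, part 1 follows with $\rho=1/(8L^2)$.

Next, $r_u'(p)=S(w)-pf(w)$ is $3L$-Lipschitz on $[0,1]$. It equals $1$ for $w\le-\delta_z$ and $0$ for $w\ge\delta_z$. In between it equals $-f(w)(\phi(w)+u)$. This gives the gradient inequality with $\kappa=\min\{c_\phi,1\}/(8L)$, and it shows that $r_u$ is unimodal. Integration gives $r_u(g)-r_u(p)\ge\frac\kappa2\min\{|p-g|,\rho\}^2$, and part 2 follows.

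Since $\phi'\ge c_\phi$, the map $w_F$ is decreasing and $1/c_\phi$-Lipschitz. On the interval $w_F(U)$, the derivative $\phi'=2+Sf'/f^2$ is bounded. This proves part 3.

Part 4 is trivial if $|\psi'(w)|>1/(8L)$. Otherwise $G'(w)\ge1/(8L)$, so $|\phi_G(w)-\phi_F(w)|\lesssim|\psi(w)|+|\psi'(w)|$. Now use $\phi_F(w)=-u=\phi_G(w_G(u))$ and $\phi_G'\ge c_\phi$. ∎

### E.2 Functions with a nonvanishing derivative

**Lemma E.1.** Let $J$ be a compact interval with $0<|J|\le1$, and let $1\le j\le k$. Suppose that $\psi\in C^j(J)$ satisfies $0<s\le|\psi^{(j)}|\le3s$. For each $w\in J$ there are $0\le l\le j-1$, $c\ge0$ and $a_0,\dots,a_l\in J$ such that
$$c\prod_{i=0}^l|v-a_i|\le|\psi(v)|\quad(v\in J),\qquad|\psi(w)|+|\psi'(w)|\lesssim c\prod_{i=1}^l|w-a_i|.$$

*Proof.* We build a Newton expansion without cancellation. Put $\psi_0=\psi$. For $i<j$, let $\zeta_i$ minimize $|\psi_i|$ on $J$, and put
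$$c_i=\psi_i(\zeta_i),\qquad\psi_{i+1}(v)=\int_0^1\psi_i'(\zeta_i+x(v-\zeta_i))\,dx.$$
Then $\psi_i(v)=c_i+(v-\zeta_i)\psi_{i+1}(v)$. Either $c_i=0$ or $\psi_i$ has constant sign, so
$$|\psi_i(v)|=|c_i|+|v-\zeta_i|\,|\psi_{i+1}(v)|.$$
Put $c_j=s/j!$. As $\psi^{(j)}$ has constant sign, differentiation under the integral shows that $|\psi_{j-1}'|$ and $|\psi_j|$ take values in $[c_j,3c_j]$.

Let $\pi_i(v)=\prod_{n<i}(v-\zeta_n)$. Iterating the two identities gives
$$\psi=\sum_{i<j}c_i\pi_i+\psi_j\pi_j,\qquad|c_i\pi_i|\le|\psi|\quad(0\le i\le j).$$
The last term of the expansion equals $(\psi_{j-1}-c_{j-1})\pi_{j-1}$. Its derivative is therefore $\psi_{j-1}'\pi_{j-1}+(v-\zeta_{j-1})\psi_j\pi_{j-1}'$. Since $|J|\le1$, we obtain
$$|\psi(w)|+|\psi'(w)|\le|c_0|+6\sum_{i=1}^j\sum_{n<i}|c_i|\prod_{n'<i,\ n'\ne n}|w-\zeta_{n'}|.$$

Consider the largest term on the right. If it is the term $(i,n)$, take $c=|c_i|$ and $a_0=\zeta_n$, and let $a_1,\dots,a_{i-1}$ be the other roots of $\pi_i$. If it is $|c_0|$, take $c=|c_0|$, $l=0$ and $a_0=w$. ∎

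**Lemma E.2.** Let $0\le j\le k$. If $\psi\in C^j$ satisfies $|\psi^{(j)}|\ge s>0$ on an interval of length $x$, then $|\psi|\gtrsim sx^j$ on a subinterval of length $4^{-j}x$.

*Proof.* The case $j=0$ is trivial. For $j\ge1$, the function $\psi^{(j-1)}$ is monotone with slope at least $s$ in absolute value. So $|\psi^{(j-1)}|\ge sx/4$ on one of the two outer quarters of the interval. Induction on $j$ finishes the proof. ∎

## References

Broder, J. and Rusmevichientong, P. (2012). Dynamic pricing under a general parametric choice model. *Operations Research* 60.

Cesa-Bianchi, N., Gentile, C. and Orabona, F. (2009). Robust bounds for classification via selective sampling. *ICML*.

Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning* 66.

Chai, J., Duan, Y., Fan, J. and Wang, K. (2026). Optimal semiparametric dynamic pricing with feature diversity. arXiv:2605.04207.

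Chen, N. and Gallego, G. (2021). Nonparametric pricing analytics with customer covariates. *Operations Research* 69.

Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *Annals of Statistics* 29.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Annals of Statistics* 19.

Fan, J., Guo, Y. and Yu, M. (2024). Policy optimization using semiparametric models for dynamic pricing. *Journal of the American Statistical Association* 119. arXiv:2109.06368.

Fan, Y., Han, Y., Lv, J., Xu, X. and Zhou, Z. (2026). Harnessing unimodality in semiparametric contextual pricing via oracle price map learning. arXiv:2605.15411.

Fefferman, C. and Phong, D. H. (1978). On positivity of pseudo-differential operators. *Proceedings of the National Academy of Sciences* 75.

Flaxman, A., Kalai, A. and McMahan, H. B. (2005). Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*.

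Gong, X., Zhang, Z., Miao, Z. and Zhang, J. (2026). Minimax-optimal semiparametric contextual dynamic pricing with multimodal revenue. arXiv:2608.03142.

Han, Y. et al. (2026). Semi-parametric contextual pricing with general smoothness. Rate as reported in Y. Fan et al. (2026).

Javanmard, A. and Nazerzadeh, H. (2019). Dynamic pricing in high-dimensions. *Journal of Machine Learning Research* 20.

Karlin, A., Manasse, M., Rudolph, L. and Sleator, D. (1988). Competitive snoopy caching. *Algorithmica* 3.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Tullii, M., Gaucher, S., Merlis, N. and Perchet, V. (2024). Improved algorithms for contextual dynamic pricing. *NeurIPS*.

van Erven, T. and Koolen, W. M. (2016). MetaGrad: multiple learning rates in online learning. *NeurIPS*.

Wang, Y. and Chen, B. (2025). Tight regret bounds in contextual pricing with semi-parametric demand learning. Preprint.
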